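\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\A{{\bf A}}\def\B{{\bf B}}\def\C{{\bf C}}\def\D{{\bf D}}\def\E{{\bf E}}
\def\F{{\bf F}}\def\G{{\bf G}}\def\HH{{\bf H}}\def\I{{\bf I}}\def\J{{\bf J}}
\def\K{{\bf K}}\def\LL{{\bf L}}\def\M{{\bf M}}\def\N{{\bf N}}\def\PP{{\bf P}}
\def\Q{{\bf Q}}\def\R{{\bf R}}\def\S{{\bf S}}\def\U{{\bf U}}\def\V{{\bf V}}
\def\W{{\bf W}}\def\X{{\bf X}}\def\Y{{\bf Y}}\def\Z{{\bf Z}}
\def\e{{\bf e}}\def\f{{\bf f}}\def\g{{\bf g}}\def\vv{{\bf v}}\def\w{{\bf w}}
\def\x{{\bf x}}\def\y{{\bf y}}\def\z{{\bf z}}\def\0{{\bf 0}}
\def\Ph{{\bm\Phi}}\def\ph{{\bm\phi}}\def\Ps{{\bm\Psi}}\def\PI{{\bm\Pi}}\def\Ome{{\bm\Omega}}
\def\OM{{\mathcal O}}\def\OS{{\mathcal O}^*}\def\RB{{\mathbb R}}\def\EB{{\mathbb E}}\def\PB{{\mathbb P}}
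\def\tr{\mathrm{tr}}\def\rk{\mathrm{rank}}\def\poly{\mathrm{poly}}
\def\ex{\mathrm{ex}}\def\dist{\mathrm{dist}}\def\range{\mathrm{range}}

\title{SPSD Matrix Approximation via Column Selection in Optimal Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel methods are often scaled up by replacing an $n\times n$ symmetric positive semidefinite (SPSD) matrix $\K$ by $\C\U\C^T$, where $\C$ holds $c$ columns of $\K$. Wang, Luo, and Zhang proved that about $3k/\epsilon$ columns give Frobenius error within $1+\epsilon$ of the best rank-$k$ approximation. Their algorithm reads all of $\K$ and takes quadratic time, and they asked for one that is linear in $n$. The fastest relative-error algorithm published since then returns general low-rank factors in $\tilde\OM(n(k/\epsilon)^{\omega-1})$ time, where $\omega$ is the exponent of matrix multiplication.

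We show that, for large $n$, selecting the columns and computing $\U$ cost only a constant times as much as writing $\C$ down. For every fixed $\eta>0$, our algorithm attains the $1+\epsilon$ bound with probability $0.9$, using at most $(1+\eta)k/\epsilon+k$ columns and $\OM(nk/\epsilon)+\poly(k/\epsilon)$ time. The leading term of the time has no logarithmic factor, needs no fast matrix multiplication, and matches the known lower bound on the number of entries read. The leading constant in the number of columns is optimal up to the factor $1+\eta$. The matrix $\U$ is SPSD and has rank at most $k$.
\end{abstract}

\section{Introduction}

A kernel method on $n$ data points works with an $n\times n$ SPSD matrix $\K$. For large $n$ it is too expensive to factor this matrix, or even to evaluate it. The usual remedy is to evaluate a submatrix $\C\in\RB^{n\times c}$ of $c\ll n$ columns and to work with $\C\U\C^T$, where $\U\in\RB^{c\times c}$ is called the intersection matrix. The accuracy one would like is the relative-error bound
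\begin{equation}\label{eq:goal}
\|\K-\C\U\C^T\|_F\;\le\;(1+\epsilon)\,\|\K-\K_k\|_F ,
\end{equation}
where $\K_k$ is the best rank-$k$ approximation to $\K$.

The Nystr\"om choice of $\U$ is cheap, but it can need $\Omega(\sqrt{nk/\epsilon})$ columns to reach \eqref{eq:goal} \citep{wz13}. The main theorem of \citet[Theorem~3]{wlz16} shows that, with the best choice of $\U$, a set of $3k\epsilon^{-1}(1+o(1))$ columns gives \eqref{eq:goal} in expectation. Finding the columns takes $\OM(n^2c+nk^3\epsilon^{-2/3})$ time. Section~5.4 of that paper poses the problem of obtaining a relative-error bound with time, memory, and number of observed entries all linear in $n$.

\citet{mw17} later showed that relative-error low-rank approximation of an SPSD matrix does not require reading the matrix, and that $\Omega(nk/\epsilon)$ entries are necessary. \citet{bcw20} reduced the number of entries to $\tilde\OM(nk/\epsilon)$ and the time to $\tilde\OM(n(k/\epsilon)^{\omega-1})$. This time meets the lower bound only if $\omega=2$, and then only up to logarithms. We close the gap when $n$ is large relative to $k/\epsilon$. Two computations stand in the way.

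{\bf The Sampling Probabilities.}
Good probabilities depend on the diagonal of a residual $\K-\C\W^\dag\C^T$ formed from about $k$ pilot columns. One diagonal entry costs $\OM(k^2)$ time. Random projection does not directly help, because the entry is a difference of two terms that may nearly cancel.

{\bf The Heavy Columns.}
An important eigenvector can be supported on about $\sqrt n$ indices that the diagonal does not reveal. Finding such indices requires testing about $nk/\epsilon$ scattered entries of a residual matrix, and subtracting the low-rank part from one entry costs $\OM(k)$ time.

We treat both in the same way. We read $\K$ in $k\times k$ blocks and apply each residual block to a few random vectors without forming it. This takes $\OM(k^2)$ time per block, which is constant time per entry read.

\subsection{Contributions}

\subsubsection{Contributions: Theories}

Theorem~\ref{thm:main} shows that, for every $c\ge k$ and every fixed $\eta>0$, the squared error ratio $1+\frac{(2+\eta)k}{c-k+1}$ is attainable with $c$ columns in $\OM(nc)+\poly(c)$ time. For SPSD matrices this divides the leading term in the time of \citet{wlz16} by $n$ and their number of columns by almost three. It answers their open problem with the optimal dependence on $k$ and $\epsilon$ in the leading term. Compared with \citet{bcw20}, it removes the factor $(k/\epsilon)^{\omega-2}$ and all logarithms from that term.

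\subsubsection{Contributions: Algorithms}

The \emph{block scoring} algorithm computes usable sampling probabilities in $\OM(k)$ time per index. The \emph{block scan} algorithm simulates a round of adaptive sampling in $\OM(nc)$ time without computing any residual column norm. Its error is bounded through second moments, so no logarithm appears. A \emph{column reduction} step then turns $\OM(c)$ sampled columns into $c$ columns with the sharp constant.

\subsection{Paper Organization}

Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:models} compares the available methods. Section~\ref{sec:theory} states the main theorem and the matching lower bounds. Section~\ref{sec:alg} describes the algorithms and their limitations. The proofs are in the appendix.

\section{Notation}\label{sec:notation}

We write $[n]=\{1,\dots,n\}$. For a matrix $\M$, we let $\M_{i:}$ and $\M_{:j}$ be its rows and columns, $\M^\dag$ its Moore--Penrose inverse, and $\M_k$ its best rank-$k$ approximation. For an index set $T$, $\M_T$ is the corresponding submatrix of columns. The input $\K\neq\0$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$. We put
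\[
\tau=\|\K-\K_k\|_F^2,\qquad \nu=\tr(\K-\K_k),\qquad\text{so that}\qquad \lambda_{k+1}\le\sqrt\tau\le\nu\le\sqrt{n\tau}.
\]
Let $\Ph=\K^{1/2}$ have columns $\ph_i$. The algorithms never form $\Ph$; they use only the inner products $\ph_i^T\ph_j$, which are entries of $\K$. For an SPSD matrix $\HH$ define
\[
\ell(\x,\HH)=\inf\{s\ge0:\ \x\x^T\preceq s\HH\}.
\]
This equals $\x^T\HH^\dag\x$ if $\x\in\range(\HH)$ and is infinite otherwise. The numbers $\ell(\ph_i,\K+\lambda\I)$ are the ridge leverage scores, and they are at most one.

A \emph{sampling matrix} $\S$ of size $s$ with probabilities $p_i$ has $s$ independent columns, each equal to $\e_i/\sqrt{sp_i}$ with probability $p_i$. Here $\e_i$ is the $i$-th standard basis vector.

Given $c\ge k$ and an accuracy parameter $\eta$, we set
\[
\xi=\eta/c,\qquad \delta=\eta k/c .
\]
The notation $\OM$ hides absolute constants, $\tilde\OM$ hides logarithms, and $\OS$ hides factors polynomial in $c/\eta$ and $\log n$. The letter $\gamma$ is a sufficiently large absolute constant. An event is \emph{likely} if its probability is at least $0.999$. By Markov's inequality, a nonnegative random variable is likely at most a constant times its mean.

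We use exact real arithmetic. Reading an entry of $\K$ and drawing a uniform or Gaussian number each take unit time, and dense factorizations have their usual cubic cost. After linear preprocessing, a draw from a given discrete distribution takes $\OM(1)$ time \citep{vose91}.

\section{SPSD Matrix Approximation Models}\label{sec:models}

Table~\ref{tab:compare} compares the methods that attain \eqref{eq:goal}.

\begin{table}[ht]
\caption{Costs of a $1+\epsilon$ Frobenius norm approximation. In the row for this paper, $\eta>0$ is any constant, and an additive $\poly(k/\epsilon)$ is omitted from the last two columns.}
\label{tab:compare}
\begin{center}\footnotesize
\begin{tabular}{lccc}
\hline
 & \#Columns & \#Entries & Time\\
\hline
\citet{wlz16} & $(3+o(1))k/\epsilon$ & $n^2$ & $\OM(n^2k/\epsilon+nk^3\epsilon^{-2/3})$\\
\citet{mw17} & general factors & $\tilde\OM(nk/\epsilon^{2.5})$ & $\tilde\OM(nk/\epsilon^{2.5}+n(k/\epsilon^2)^{\omega-1})$\\
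\citet{bcw20} & general factors & $\tilde\OM(nk/\epsilon)$ & $\tilde\OM(n(k/\epsilon)^{\omega-1})$\\
This paper & $(1+\eta)k/\epsilon+k$ & $\OM(nk/\epsilon)$ & $\OM(nk/\epsilon)$\\
Lower bounds & $(1-o(1))k/\epsilon$ & $\Omega(nk/\epsilon)$ & $\Omega(nk/\epsilon)$\\
\hline
\end{tabular}
\end{center}
\end{table}

{\bf The Prototype Model.}
For a given $\C$, the error is minimized by $\U^\star=\C^\dag\K(\C^\dag)^T$. \citet{wlz16} call this the prototype model. Since $\U^\star$ is optimal, our error bounds also hold for the prototype model on the columns we select.

{\bf The Faster Model.}
\citet{wzz16} approximate $\U^\star$ by solving the least squares problem on a sampled submatrix of $\K$. This does not address the cost of choosing $\C$. We compute $\U$ in the same manner.

{\bf The Nystr\"om Method.}
Here $\U$ is the pseudoinverse of the selected principal submatrix. Ridge leverage score sampling \citep{mm17} and randomly pivoted Cholesky \citep{cetw22,epperly26} choose its columns in time linear in $n$. Their relative-error guarantees are in the trace norm, and they do not imply \eqref{eq:goal}.

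\section{Theories}\label{sec:theory}

\subsection{Upper Bound}

\begin{theorem}[Column Selection in Optimal Time]\label{thm:main}
Let $\K\in\RB^{n\times n}$ be SPSD, $1\le k\le n$, $c\ge k$, and $\eta\in(0,1)$. There is a randomized algorithm that returns a matrix $\C$ of at most $c$ columns of $\K$ and an SPSD matrix $\U$ of rank at most $k$ such that
\[
\|\K-\C\U\C^T\|_F^2\;\le\;\Big(1+\frac{(2+\eta)\,k}{c-k+1}\Big)\|\K-\K_k\|_F^2
\]
with probability at least $0.9$. Its time, including all accesses to $\K$, is
\[
\OM(nc/\eta^2)+\OS(n^{0.92})\;\le\;\OM(nc/\eta^2)+\poly(c/\eta).
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. No assumption is made on the coherence, the condition number, or the spectral gaps of $\K$. The time bound also bounds the memory. Taking $c=k-1+\lceil(1+\eta)k/\epsilon\rceil$ makes the squared ratio at most $1+2\epsilon$, which gives the following.

\begin{corollary}\label{cor:eps}
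For every fixed $\eta>0$ and all $\epsilon\in(0,1]$, the bound \eqref{eq:goal} is attained with probability at least $0.9$ by at most $(1+\eta)k/\epsilon+k$ columns, in $\OM(nk/\epsilon)+\poly(k/\epsilon)$ time.
\end{corollary}

If an explicit $n\times k$ factor is wanted, write $\U=\B\B^T$ with $\B\in\RB^{c\times k}$ and form $\C\B$ by multiplying $k\times k$ blocks. This takes $\OM(nk^{\omega-1}/\epsilon)$ time. So even in the output format of \citet{bcw20}, the leading term improves by $\epsilon^{2-\omega}$ and the logarithms.

\subsection{Lower Bounds}

Both leading terms in Corollary~\ref{cor:eps} are matched by known results.

\citet[Theorem~2]{wlz16} show that, for every column selection algorithm, the worst-case squared error ratio on SPSD matrices is at least $\frac{n-c}{n-k}(1+\frac{2k}{c})$, even with $\U=\U^\star$. As $n\to\infty$, the bound \eqref{eq:goal} therefore requires $c\ge k/(\epsilon+\epsilon^2/2)$.

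\citet{mw17} show that, when $k/\epsilon=o(n)$, any algorithm that finds a $1+\epsilon$ approximation of rank $k$ with probability $2/3$ must read $\Omega(nk/\epsilon)$ entries. Our leading term thus cannot be improved even if only $\U$ and the column indices are to be returned.

\section{Column Sampling Algorithms}\label{sec:alg}

The algorithm behind Theorem~\ref{thm:main} runs the four procedures of Sections~\ref{sec:score}--\ref{sec:core} in order. From here on we assume, without loss of generality, that $\eta$ is below a small absolute constant.

\subsection{Related Work}

Adaptive sampling \citep{drvw06} draws columns in proportion to the squared column norms of a residual. It underlies the $\OM(k/\epsilon)$ bounds of \citet{bdm14}, \citet{bw14}, and \citet{wlz16}, all of which read the whole input. \citet{bemt26} showed that columns of an SPSD matrix can be drawn by squared norm without reading the matrix. They obtained an additive-error approximation from $\OM(nk/\epsilon^2)$ entries in $\OM(nk^2/\epsilon^4)$ time. Our scan is a batched sampler of this kind, applied to a residual.

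We use several other known ideas. The reduction to a submatrix of side about $\sqrt n$, through the ridge leverage scores of $\K^{1/2}$, is due to \citet{mw17}. Scoring against a uniform subsample, and accepting a small power of $n$ as the price of using only $\OM(1)$ Gaussian vectors, come from \citet{clmmps15}; see \citet{cmm17} for ridge scores. Estimating a trace by random quadratic forms is classical \citep{hutch89}. Our column reduction combines the regression algorithm of \citet{cp19} with the volume sampling estimate of \citet{gs12}. It also uses an expected-projection formula of the kind found in \citet{dkm20}.

\subsection{The Block Scoring Algorithm}\label{sec:score}

Algorithm~\ref{alg:score} overestimates the ridge leverage scores. It loses a factor of $\OS(n^{0.01})$, which will affect only lower-order terms of the running time.

\begin{algorithm}[ht]
\caption{The Block Scoring Algorithm.}\label{alg:score}
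\begin{algorithmic}[1]
\STATE Put each index of $[n]$ in $T$ independently with probability $k^{-2}$.
\STATE Estimate the ridge leverage scores of $\Ph_T$ and use them to sample $\OS(1)$ rescaled columns $\X$ (Lemma~\ref{lem:ridge}). Set $\lambda=\|\X-\X_k\|_F^2$.
\STATE Keep at most $k$ columns $\hat\X$ of $\X$ by strong rank-revealing QR. Let $\HH=\hat\X\hat\X^T+\lambda\I$.
\STATE Split $[n]$ into $\lceil n/k\rceil$ blocks of size at most $k$. For each block $B$, compute $h_B=\sum_{l=1}^{200}\ell(\Ph_B\g_l,\HH)$ with independent standard Gaussian vectors $\g_l$.
\RETURN $u_i=\min\{1,\,4n^{0.01}h_B\}$ for each $B$ and $i\in B$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Block Scoring]\label{thm:score}
With probability at least $0.99$, Algorithm~\ref{alg:score} takes $\OM(nk)+\OS(1)$ time and returns numbers with $u_i\ge\ell(\ph_i,\K+\nu\I)$ for all $i$ and $\sum_iu_i=\OS(n^{0.01})$.
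\end{theorem}

\subsection{The Block Scan Algorithm}\label{sec:scan}

Algorithm~\ref{alg:scan} works with a rescaled $t\times t$ submatrix $\A$ of $\K$, where $t=\OS(n^{0.51})$. We cannot afford to read $\A$, but its individual rows and columns are cheap. We first remove a crude rank-$k$ part, in a way that leaves a residual $\E=\A-\LL_1\LL_2^T$ with known entrywise bounds $E_{ij}^2\le a_ib_j$. We then look for the heavy columns of $\E$ in random $k\times k$ blocks.

The error of the scan is governed by the number of entries tested and by $(\sum_ia_i)(\sum_jb_j)=\OM(n\tau)$. A large $\|\E\|_F$ only increases the number of columns kept. This is why a crude first approximation is enough.

\begin{algorithm}[ht]
\caption{The Block Scan Algorithm.}\label{alg:scan}
\begin{algorithmic}[1]
\STATE Let $u=\sum_iu_i$. With probabilities $u_i/u$, draw independent sampling matrices $\S_0$ of size $s=\lceil\gamma kn^{0.4}u\log 2n\rceil$ and $\S_1,\S_2$ of size $t=\lceil\gamma\xi^{-2}n^{0.5}u\log 2n\rceil$. Write $\A=\S_1^T\K\S_2$.
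\STATE Form $\W=\S_0^T\K\S_0$ and $\Ome=\W^q\G$, where $\G\in\RB^{s\times k}$ is standard Gaussian and $q=\lceil\gamma\log 2s\rceil$. For $r=1,2$, form $\LL_r=\S_r^T\K\S_0\Ome\big((\Ome^T\W\Ome)^\dag\big)^{1/2}$.
\STATE Let $a_i$ and $b_j$ be the diagonal entries of $\S_r^T\K\S_r-\LL_r\LL_r^T$ for $r=1$ and $r=2$, respectively. Set $J=\emptyset$. Skip the loop if all $a_i$ or all $b_j$ vanish.
\FOR{$\lceil\gamma(n+k^3n^{0.6})/(k\delta)\rceil$ rounds, stopping early once $|J|>\gamma k^5n^{0.2}/\delta$}
\STATE Draw $i_1,\dots,i_k$ independently in proportion to $a_i$. Let $\w=\sum_l\pm\e_{i_l}/\sqrt{a_{i_l}}$, with independent uniform signs.
\STATE Do the following $k$ times independently: draw $j$ in proportion to $b_j$, compute $y_j=\w^T(\A-\LL_1\LL_2^T)\e_j/\sqrt{b_j}$, and add $j$ to $J$ with probability $\min\{1,y_j^2\}$.
\ENDFOR
\STATE Let $\Q$ be an orthonormal basis of $\range([\LL_1,\A_J])$. Compute an estimate $\hat\B$ of $\Q^T\A$ by sampled regression with accuracy $\delta^2$ (Lemma~\ref{lem:reg}(a)).
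\RETURN $\S_2$ and the top $k$ right singular vectors $\Z\in\RB^{t\times k}$ of $\hat\B$, completed to $k$ orthonormal columns if necessary.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Block Scan]\label{thm:scan}
Suppose the $u_i$ satisfy the conclusion of Theorem~\ref{thm:score}. Algorithm~\ref{alg:scan} takes $\OM(nc/\eta)+\OS(n^{0.92})$ time. With probability at least $0.97$, the matrix $\F=\K\S_2$ satisfies
\begin{enumerate}
\item[(i)] $\|\F-\F\Z\Z^T\|_F^2\le(1+\OM(\eta))\,\tau$;
\item[(ii)] $\|\K-\Y\Y^\dag\K\|_F^2\le(1+\OM(\delta))\,\tau+(1+\OM(\eta))\,\|\Y-\F\Z\|_F^2$ for every $\Y\in\RB^{n\times k}$.
\end{enumerate}
\end{theorem}

\subsection{The Column Reduction Algorithm}\label{sec:reduce}

By Theorem~\ref{thm:scan}(ii), it remains to approximate the $k$ columns of $\F\Z$ using $c$ columns of $\F$. Algorithm~\ref{alg:reduce} first does this with $\OM(c/\eta^2)$ columns. It then reads those columns and chooses among them.

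\begin{algorithm}[ht]
\caption{The Column Reduction Algorithm.}\label{alg:reduce}
\begin{algorithmic}[1]
\STATE Apply Lemma~\ref{lem:reg}(b) to $\Z$ twice, independently, with accuracies $1$ and $\eta$. This gives row-sparse matrices $\N_0,\N_1\in\RB^{t\times k}$.
\STATE Draw a sampling matrix $\S$ of size $m=\lceil c/\eta^2\rceil$ with probabilities $\|\Z_{j:}\|_2^2/k$. Set $\N=\S\S^T\Z+\N_0(\I-\Z^T\S\S^T\Z)$.
\STATE Read the columns of $\F$ indexed by the nonzero rows of $\N$ and $\N_1$. Compress them by a sparse embedding with distortion $\eta$ (Lemma~\ref{lem:tools}(c)).
\STATE Apply Lemma~\ref{lem:vol} to the compressed columns, with target $\F\N$ and subspace $\range(\F\N_1)$.
\RETURN the selected columns and the coefficients of the fit.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Column Reduction]\label{thm:reduce}
Let $\F\in\RB^{n\times t}$ be given by entry access, and let $\Z\in\RB^{t\times k}$ have orthonormal columns. In $\OM(nc/\eta^2)+\OS(t)$ time, Algorithm~\ref{alg:reduce} returns a matrix $\C$ of at most $c$ columns of $\F$ and a coefficient matrix $\X$. With probability at least $0.99$,
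\[
\|\C\X-\F\Z\|_F^2\;\le\;\frac{(1+\OM(\eta))\,k}{c-k+1}\,\|\F-\F\Z\Z^T\|_F^2 .
\]
\end{theorem}

The columns of $\F=\K\S_2$ are multiples of columns of $\K$, and we absorb the multipliers into $\X$.

\subsection{The Intersection Matrix}\label{sec:core}

The last step estimates the compression of $\K$ to the range of $\C\X$, without forming the product $\C\X$.

\begin{theorem}[Intersection Matrix]\label{thm:core}
Given $\C\in\RB^{n\times c}$ and $\X\in\RB^{c\times k}$, let $\PP$ be the orthogonal projector onto $\range(\C\X)$. With probability at least $0.99$, in $\OM(nc)+\OS(n^{0.02})$ time one can compute an SPSD matrix $\U$ of rank at most $k$ such that
\[
\|\K-\C\U\C^T\|_F^2\;\le\;\|\K-\PP\K\PP\|_F^2+\OM(\xi)\,\|\K-\PP\K\|_F^2 .
\]
\end{theorem}

\subsection{Discussions}

Theorem~\ref{thm:main} is a statement about complexity for large $n$. The additive polynomial has high degree, so the term $nc$ dominates only when $n$ exceeds a large fixed power of $c$. Below that range the algorithm of \citet{bcw20} may be faster. We have not optimized the exponents, and we make no claim about practical speed or numerical stability.

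The theorem of \citet{wlz16} differs from ours in two further respects. It bounds the expected error, whereas our bound holds with probability $0.9$. It also covers indefinite matrices, for which no subquadratic algorithm exists: a symmetric matrix with a single nonzero pair of off-diagonal entries has rank two, and any relative-error algorithm with $k=2$ must find that pair.

\section{Conclusions}

We have shown that an SPSD matrix can be approximated to relative error $1+\epsilon$ from about $k/\epsilon$ of its columns in $\OM(nk/\epsilon)+\poly(k/\epsilon)$ time. For large $n$, a single algorithm is therefore within a constant factor of optimal in time and in entries read, and within $1+\eta+\OM(\epsilon)$ of optimal in the number of columns. The main remaining question is whether the additive term can be reduced to about $(k/\epsilon)^\omega$.

\appendix

\section{Key Lemmas}\label{app:tools}

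The first two lemmas collect published results.

\begin{lemma}[Ridge Sampling]\label{lem:ridge}
Let $\X$ have $n$ rows and $m\le n$ columns $\x_i$, and let $\mu=\|\X-\X_k\|_F^2/k$.
\begin{enumerate}
\item[(a)] \emph{\citep{mm17,mw17}} From entry access to $\X^T\X$, in $\OM(m(k\log2k)^2)+\poly(k)$ time one can compute numbers that likely overestimate all the scores $\ell(\x_i,\X\X^T+\mu\I)$ within a factor of three. These scores sum to at most $2k$.
\item[(b)] \emph{(Matrix Bernstein; see \citealp{tropp15})} Let $\theta\in(0,1)$ and $\lambda\ge0$. If a sampling matrix $\S$ has $sp_i\ge\gamma\theta^{-2}\log(2n)\,\ell(\x_i,\X\X^T+\lambda\I)$ for all $i$, then likely
\[
-\theta(\X\X^T+\lambda\I)\preceq\X\S\S^T\X^T-\X\X^T\preceq\theta(\X\X^T+\lambda\I).
\]
\item[(c)] \emph{\citep{cmm17}} If the condition in (b) holds with $\theta=1/2$ and some $\lambda\le\mu$, then likely
\[
\tfrac12\|(\I-\PP)\X\|_F^2\le\|(\I-\PP)\X\S\|_F^2\le\tfrac32\|(\I-\PP)\X\|_F^2
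\]
for all orthogonal projectors $\PP$ of rank at most $k$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:tools}
Let $\X\in\RB^{n\times m}$.
\begin{enumerate}
\item[(a)] \emph{\citep{ge96}} Strong rank-revealing QR finds at most $k$ columns $\hat\X$ with $\X=\hat\X\B+\R$, where $\|\B\|_2^2\le1+4km$ and $\|\R\|_2^2\le(1+4km)\|\X-\X_k\|_2^2$. It can be run on $(\X^T\X)^{1/2}$ in $\poly(m)$ time.
\item[(b)] \emph{\citep{mm15}} Let $\G\in\RB^{m\times k}$ be standard Gaussian, let $q\ge\gamma\log2m$, and let $\PI$ project onto $\range(\X(\X^T\X)^q\G)$. With probability at least $0.99$, $\|\X-\PI\X\|\le2\|\X-\X_k\|$ in both the spectral and the Frobenius norm.
\item[(c)] \emph{\citep{cw13}} There is a random linear map into $\poly(m/\theta)$ dimensions that can be applied to $\X$ in $\OM(nm)+\poly(m/\theta)$ time and likely preserves all norms in $\range(\X)$ within $1\pm\theta$.
\end{enumerate}
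\end{lemma}

Let $\S$ be a sampling matrix with $p_j>0$ whenever $\Z_{j:}\ne\0$. Summing the variances of its $s$ independent terms gives
\begin{equation}\label{eq:amm}
\EB\|\M(\S\S^T-\I)\Z\|_F^2\;\le\;\sum_{j:\,p_j>0}\frac{\|\M_{:j}\|_2^2\,\|\Z_{j:}\|_2^2}{sp_j}.
\end{equation}

\begin{lemma}[Sampled Regression]\label{lem:reg}
Let $\Z\in\RB^{t\times d}$ have orthonormal columns and let $\theta\in(0,1]$. Each of the following random matrices $\N\in\RB^{t\times d}$ has the property that, for every fixed $\M$ with $t$ columns, likely
\[
\|\M\N-\M\Z\|_F^2\le\theta\,\|\M-\M\Z\Z^T\|_F^2 .
\]
\begin{enumerate}
\item[(a)] $\N=\S(\Z^T\S)^\dag$, where $sp_j\ge\gamma(\log2d+1/\theta)\|\Z_{j:}\|_2^2$ for all $j$. The likely event includes $\rk(\Z^T\S)=d$.
\item[(b)] A matrix with $\OM(d/\theta)$ nonzero rows, computed from $\Z$ alone in $\OM(td)+\poly(d/\theta)$ time.
\end{enumerate}
\end{lemma}

\begin{proof}
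Part (a) is the standard argument of \citet{dmm08}. Put $\M_\perp=\M-\M\Z\Z^T$. By matrix Bernstein, $\Z^T\S\S^T\Z\succeq\I/2$ except with an arbitrarily small constant probability. In that case
\[
\M\N-\M\Z=\M_\perp(\S\S^T-\I)\Z\,(\Z^T\S\S^T\Z)^{-1},
\]
and \eqref{eq:amm} and Markov's inequality finish the proof.

For (b) we use the main theorem of \citet{cp19}. From a design matrix $\D$ with $d$ columns alone, their polynomial-time algorithm picks $\OM(d/\theta')$ weighted rows. For every $\y$, the weighted least squares solution $\tilde\x$ on these rows satisfies $\EB\|\D\tilde\x-\D\D^\dag\y\|_2^2\le\theta'\|\y-\D\D^\dag\y\|_2^2$.

First apply (a) with $p_j=\|\Z_{j:}\|_2^2/d$, accuracy $\theta/4$, and a smaller constant failure probability. Then apply their algorithm to $\D=\S^T\Z$, which has $\poly(d/\theta)$ rows, taking the rows of $\M\S$ as right-hand sides. The total optimal squared residual is at most $\|\M_\perp\S\|_F^2$, whose mean is at most $\|\M_\perp\|_F^2$. Also $\D^T\D\succeq\I/2$. If $\theta'$ is a small enough multiple of $\theta$, Markov's inequality puts the second solution within squared distance $\frac\theta4\|\M_\perp\|_F^2$ of the first. The second solution has the form $\M\N$, where $\N$ has $\OM(d/\theta)$ nonzero rows and does not depend on $\M$. The triangle inequality gives the claim.
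\end{proof}

\begin{lemma}\label{lem:gauss}
Let $\G$ be SPSD and $h=\sum_{l=1}^{200}\g_l^T\G\g_l$, with independent standard Gaussian vectors $\g_l$. Then $\EB h=200\,\tr(\G)$ and $\PB\{2n^{0.01}h<\|\G\|_2\}\le2^{-100}/n$.
\end{lemma}

\begin{proof}
The mean is immediate. Each term is at least $\|\G\|_2$ times the square of a standard normal variable, so it is below $x\|\G\|_2$ with probability at most $\sqrt x$. All $200$ terms are below this level with probability at most $x^{100}$. Take $x=1/(2n^{0.01})$.
\end{proof}

\section{Proof of Theorem~\ref{thm:score}}

For $T\subseteq[n]$ let $\nu_T=\|\Ph_T-(\Ph_T)_k\|_F^2$ and $\HH_T=\Ph_T\Ph_T^T+\nu_T\I$. Both are monotone in $T$, and $\HH_{[n]}=\K+\nu\I$.

\subsection{The Uniform Subsample}

\begin{lemma}\label{lem:uniform}
If $T$ contains each index independently with probability $p$, then
\[
\EB\sum_{i=1}^n\min\{1,\ell(\ph_i,\HH_T)\}\le4(k+1)/p .
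\]
\end{lemma}

\begin{proof}
Fix $T$. Put $\ell_i=\ell(\ph_i,\HH_T)$ and $s_i=\min\{1,\ell(\ph_i,\HH_{T\setminus i})\}$. Then
\[
\sum_{i\in T}\ell_i=\tr(\Ph_T\Ph_T^T\HH_T^\dag)\le k+1 .
\]
We claim that $s_i\le4\ell_i$ for $i\in T$. This is clear if $\ell_i>1/4$, so suppose $\ph_i\ph_i^T\preceq\HH_T/4$. Let $\Q$ project onto the orthogonal complement of the top $k$ left singular vectors of $\Ph_{T\setminus i}$, and put
\[
a=\|\Q\Ph_T\|_F^2=\nu_{T\setminus i}+\|\Q\ph_i\|_2^2\ge\nu_T .
\]
We have $\|\Q\ph_i\|_2^2\le\frac14\|\Q\HH_T\Q\|_2\le\frac14(a+\nu_T)\le a/2$, so $\nu_{T\setminus i}\ge\nu_T/2$. Hence
\[
\HH_{T\setminus i}\succeq\tfrac12(\HH_T-\ph_i\ph_i^T)\succeq\tfrac38\HH_T ,
\]
which proves the claim.

The variable $s_i$ is independent of the event $i\in T$. Therefore $p\,\EB\sum_{i=1}^ns_i=\EB\sum_{i\in T}s_i\le4(k+1)$. Finally, $\min\{1,\ell_i\}\le s_i$ for every $i$ by monotonicity.
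\end{proof}

\subsection{Proof of the Theorem}

It is likely that $|T|=\OM(n/k^2)$. Then Line~2 takes $\OM(n\log^22k)+\OS(1)\le\OM(nk)+\OS(1)$ time. Lemma~\ref{lem:ridge}(b,c) with $\theta=1/2$ gives $\nu_T/2\le\lambda\le3\nu_T/2$ and
\[
\tfrac14\HH_T\preceq\X\X^T+\lambda\I\preceq2\HH_T .
\]
For the lower bound, note that the middle matrix dominates both $\frac12\Ph_T\Ph_T^T$ and $\frac12\nu_T\I$. By Lemma~\ref{lem:tools}(a), $\X\X^T\preceq2\|\B\|_2^2\hat\X\hat\X^T+2\|\R\|_2^2\I\preceq\OS(1)\HH$. Thus $\HH\preceq2\HH_T\preceq\OS(1)\HH$. It follows that
\begin{equation}\label{eq:pilot}
\ell(\ph_i,\K+\nu\I)\le\min\{1,2\ell(\ph_i,\HH)\},\qquad \sum_i\min\{1,\ell(\ph_i,\HH)\}=\OS(1),
\end{equation}
where the second statement is likely by Lemma~\ref{lem:uniform}.

Let $\hat\C=\Ph\hat\X$, which consists of at most $k$ rescaled columns of $\K$, and let $\hat\W=\hat\X^T\hat\X$. For a vector $\g$ supported on a block $B$, put $\z=\hat\C^T\g$. Splitting $\Ph\g$ along $\range(\hat\X)$ and its orthogonal complement gives
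\[
\ell(\Ph\g,\HH)=\frac{\g^T\K\g-\z^T\hat\W^\dag\z}{\lambda}+\z^T(\hat\W^2+\lambda\hat\W)^\dag\z ,
\]
with the conventions $0/0=0$ and $x/0=\infty$ for $x>0$. Once the two pseudoinverses are known, this takes $\OM(k^2)$ time. So Line~4 takes $\OM(nk)+\OS(1)$ time in total.

If some $\ph_i$ with $i\in B$ lies outside $\range(\HH)$, then $h_B=\infty$ almost surely, and the whole block receives the value one. For every other block, apply Lemma~\ref{lem:gauss} to $\Ph_B^T\HH^\dag\Ph_B$, whose diagonal entries are $\ell(\ph_i,\HH)$. By a union bound, it is likely that $2n^{0.01}h_B\ge\ell(\ph_i,\HH)$ for all $B$ and $i\in B$. By \eqref{eq:pilot}, the $u_i$ are then overestimates. Moreover, by concavity,
\[
\EB\sum_iu_i\le k\sum_B\min\Big\{1,\,800n^{0.01}\sum_{i\in B}\ell(\ph_i,\HH)\Big\}\le800kn^{0.01}\sum_i\min\{1,\ell(\ph_i,\HH)\},
\]
so the sum is likely $\OS(n^{0.01})$. We used fewer than ten likely events. \qed

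\section{Proof of Theorem~\ref{thm:scan}}

\subsection{Analysis of the Scan}

\begin{lemma}\label{lem:scan}
Let $\E=\Ps_1^T\Ps_2$, where $\Ps_1$ and $\Ps_2$ are nonzero and have squared column norms $a_i$ and $b_j$, respectively. Put
\[
\alpha_r=\|\Ps_r\|_F^2,\qquad\beta_r=\|\Ps_r\|_2^2,\qquad h=2+3k\beta_1/\alpha_1+k^3\beta_2/\alpha_2\le6k^3 .
\]
Run $R$ rounds of Lines~5--6 of Algorithm~\ref{alg:scan} on $\E$, without early stopping. Then for every fixed unit vector $\vv$,
\[
\EB\,\dist^2\big(\E\vv,\range(\E_J)\big)\le\frac{h\,\alpha_1\alpha_2}{Rk^2},\qquad \EB|J|\le\frac{Rk^2\|\E\|_F^2}{\alpha_1\alpha_2}.
\]
\end{lemma}

\begin{proof}
Zero columns of $\E$ are never accepted, and we omit them from all sums. Let $q_j=b_j/\alpha_2$. For fixed $j$, the variable $y_j=\w^T\E_{:j}/\sqrt{b_j}$ is a sum of $k$ independent symmetric terms $\pm E_{ij}/\sqrt{a_ib_j}$, each in $[-1,1]$. Since $\|\E_{:j}\|_2^2\le\beta_1b_j$,
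\begin{equation}\label{eq:moments}
m_j:=\EB y_j^2=\frac{k\|\E_{:j}\|_2^2}{\alpha_1b_j}\le\frac{k\beta_1}{\alpha_1},\qquad
\EB y_j^4\le m_j+3m_j^2,\qquad q_jm_j=\frac{k\|\E_{:j}\|_2^2}{\alpha_1\alpha_2}.
\end{equation}
One round accepts at most $k\sum_jq_jm_j$ columns in expectation. This is the bound on $\EB|J|$.

To a trial that draws the index $j$, attach the vector
\[
\x=\max\{1,y_j^2\}\,\frac{v_j\E_{:j}}{\|\E_{:j}\|_2^2}\quad\text{if $j$ is accepted},\qquad \x=\0\quad\text{otherwise}.
\]
It lies in $\range(\E_J)$ and is used only in the analysis. Because $\max\{1,y^2\}\min\{1,y^2\}=y^2$,
\[
\EB[\x\mid\w]=\sum_jq_jy_j^2\frac{v_j\E_{:j}}{\|\E_{:j}\|_2^2},\qquad\text{and hence}\qquad \EB\x=\frac{k}{\alpha_1\alpha_2}\E\vv .
\]
By \eqref{eq:moments},
\[
\EB\|\x\|_2^2\le\sum_jq_j\,\EB(y_j^2+y_j^4)\frac{v_j^2}{\|\E_{:j}\|_2^2}\le\frac{k}{\alpha_1\alpha_2}\Big(2+\frac{3k\beta_1}{\alpha_1}\Big).
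\]

The trials of one round share $\w$, so we must also bound their correlation. The vector $\Ps_1\w$ is a sum of $k$ unit vectors. Hence, for every outcome of $\w$,
\[
\sum_jq_jy_j^2=\|\Ps_2^T\Ps_1\w\|_2^2/\alpha_2\le k^2\beta_2/\alpha_2 .
\]
The triangle and Cauchy--Schwarz inequalities give
\[
\EB\big\|\EB[\x\mid\w]\big\|_2^2\le\EB\Big[\Big(\sum_jq_jy_j^2\Big)\Big(\sum_j\frac{q_jy_j^2v_j^2}{\|\E_{:j}\|_2^2}\Big)\Big]\le\frac{k^2\beta_2}{\alpha_2}\cdot\frac{k}{\alpha_1\alpha_2}.
\]
Given $\w$, the $k$ trials are independent. Their sum $\z$ therefore has mean $k^2\E\vv/(\alpha_1\alpha_2)$, and
\[
\EB\|\z\|_2^2\le k\,\EB\|\x\|_2^2+k^2\,\EB\big\|\EB[\x\mid\w]\big\|_2^2\le\frac{k^2h}{\alpha_1\alpha_2}.
\]
Average $\alpha_1\alpha_2\z/k^2$ over the $R$ independent rounds. The result lies in $\range(\E_J)$, has mean $\E\vv$, and has total variance at most $h\alpha_1\alpha_2/(Rk^2)$.
\end{proof}

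\subsection{From a Sample to the Whole Matrix}

For an SPSD matrix $\M$ and an orthogonal projector $\PP$ of rank at most $k$, define the \emph{excess} $\ex(\M,\PP)=\tr(\M_k)-\tr(\M\PP)$. Thus $\ex(\F^T\F,\PP)=\|\F-\F\PP\|_F^2-\|\F-\F_k\|_F^2$.

\begin{lemma}\label{lem:transfer}
Let $\xi\le1/4$, and let $\tilde\K$ be SPSD with
\begin{equation}\label{eq:spectral}
-\xi(\K+\sqrt\tau\I)\preceq\tilde\K-\K\preceq\xi(\K+\sqrt\tau\I).
\end{equation}
Let $\X\X^T\preceq2(\K+\sqrt\tau\I)$, and put $\M=\X^T\K\X$ and $\tilde\M=\X^T\tilde\K\X$. If $\tr(\M-\M_k)\le2\tau$, then every orthogonal projector $\PP$ of rank at most $k$ satisfies
\[
\ex(\M,\PP)\le(1+4\xi)\,\ex(\tilde\M,\PP)+\OM(k\xi\tau).
\]
\end{lemma}

\begin{proof}
For a unit vector $\z$ put $w=\|\X\z\|_2^2$ and $m=\z^T\M\z$. Then $w^2\le\|\X^T\X\z\|_2^2\le2m+2\sqrt\tau w$. Together with $4\sqrt\tau w\le w^2+4\tau$, this gives $\sqrt\tau w\le m+2\tau$. Hence
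\begin{equation}\label{eq:quad}
|\z^T(\tilde\M-\M)\z|\le\xi(m+\sqrt\tau w)\le2\xi(m+\tau).
\end{equation}
Let $\PP^\star$ project onto the top $k$ eigenvectors of $\M$, and let $\J$ project onto $\range(\PP)+\range(\PP^\star)$. Both $\J-\PP$ and $\J-\PP^\star$ are projectors of rank at most $k$. Put $x=\tr(\M(\J-\PP))$ and $y=\tr(\M(\J-\PP^\star))\le2\tau$, and define $\tilde x,\tilde y$ in the same way from $\tilde\M$. Then $x-y=\ex(\M,\PP)$ and $\tilde x-\tilde y\le\ex(\tilde\M,\PP)$.

Summing \eqref{eq:quad} over orthonormal bases of the two ranges gives $x-y\le\tilde x-\tilde y+2\xi(x+y+2k\tau)$. So $(1-2\xi)(x-y)\le\ex(\tilde\M,\PP)+4\xi(y+k\tau)$, and the lemma follows.
\end{proof}

\subsection{Proof of the Theorem}

{\bf Time.}
We have $s=\OS(n^{0.41})$ and $t=\OS(n^{0.51})$. Lines~1--3 take $\OM(n)+\OS(s^2+st)=\OM(n)+\OS(n^{0.92})$ time. In one round, $\w^T\LL_1$ costs $\OM(k^2)$, and each $y_j$ then costs $\OM(k)$. The loop therefore takes $\OM(nk/\delta)+\OS(n^{0.6})$ time, and $k/\delta=c/\eta$. The matrix $\Q$ has $d=\OS(n^{0.2})$ columns, and the regression reads $\OS(d)$ rows of $\A$. So Lines~8--9 take $\OS(td^2)=\OS(n^{0.91})$ time.

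{\bf The large samples.}
Let $\X_r=\Ph\S_r$ for $r=0,1,2$, so that $\A=\X_1^T\X_2$ and $\F=\Ph\X_2$. Since $\nu\le\sqrt{n\tau}$, we have $\ell(\ph_i,\K+\sqrt\tau\I)\le\sqrt n\,u_i$. By Lemma~\ref{lem:ridge}(b), each of $\X_1\X_1^T$ and $\X_2\X_2^T$ likely satisfies \eqref{eq:spectral} in the role of $\tilde\K$.

For $i>k$ we have $\lambda_i(\lambda_i+\sqrt\tau)\le2\tau$. Expanding in eigenvectors gives
\[
\|(\K-\K_k)\e_j\|_2^2\le2\tau\,\ell(\ph_j,\K+\sqrt\tau\I).
\]
So $\|(\K-\K_k)\S_2\|_F^2$ has mean $\tau$ and is a sum of independent terms in $[0,2\xi^2\tau]$. Its variance is at most $2\xi^2\tau^2$. Also $\EB\|\S_1^T(\K-\K_k)\S_2\|_F^2=\tau$, because $\S_1$ and $\S_2$ are independent. By the inequalities of Chebyshev and Markov, each of the following is likely:
\begin{equation}\label{eq:tails}
\|\F-\F_k\|_F^2\le(1+\OM(\xi))\tau\le2\tau,\qquad\|\A-\A_k\|_F^2=\OM(\tau).
\end{equation}

{\bf The residual.}
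Put $\lambda_0=\nu/(kn^{0.4})\le n^{0.1}\sqrt\tau$. The sample $\S_0$ meets the conditions of Lemma~\ref{lem:ridge}(b,c) for $\Ph$, with $\theta=1/2$ and $\lambda=\lambda_0$. In particular, likely
\[
\K\preceq2\X_0\X_0^T+\lambda_0\I\qquad\text{and}\qquad\|\X_0-(\X_0)_k\|_2^2\le\tfrac32\lambda_{k+1}+\tfrac12\lambda_0 .
\]
Let $\PI$ project onto $\range(\X_0\Ome)$. These bounds, Lemma~\ref{lem:ridge}(c), and Lemma~\ref{lem:tools}(b) give
\[
\|(\I-\PI)\Ph\|_F^2=\OM(\nu),\qquad\|(\I-\PI)\Ph\|_2^2=\OM(\lambda_{k+1}+\lambda_0)=\OM(n^{0.1}\sqrt\tau).
\]
The matrix $\R=\Ph(\I-\PI)\Ph$ satisfies $\0\preceq\R\preceq\K$. Hence $\|\R\|_F^2\le k\|\R\|_2^2+\tau=\OM(kn^{0.2}\tau)$.

Let $\Ps_r=(\I-\PI)\X_r$ for $r=1,2$. By construction $\LL_r\LL_{r'}^T=\X_r^T\PI\X_{r'}$. So $a_i$ and $b_j$ are the squared column norms of $\Ps_1$ and $\Ps_2$, and
\[
\E=\A-\LL_1\LL_2^T=\Ps_1^T\Ps_2=\S_1^T\R\S_2 .
\]
The projector $\PI$ is independent of $\S_1$ and $\S_2$. In the notation of Lemma~\ref{lem:scan}, we obtain
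\begin{equation}\label{eq:sizes}
\alpha_r=\OM(\nu)=\OM(\sqrt{n\tau}),\qquad\|\E\|_F^2=\OM(kn^{0.2}\tau),\qquad\beta_r=\OM(n^{0.1}\sqrt\tau).
\end{equation}
The first two bounds are likely by Markov's inequality, and the third follows from \eqref{eq:spectral}.

{\bf The scan.}
Condition on everything so far, and let $\V$ hold the top $k$ right singular vectors of $\A$. We claim that
\begin{equation}\label{eq:capture}
\|(\I-\Q\Q^T)\A\V\|_F^2=\OM(\delta\tau).
\end{equation}
The range of $\Q$ contains those of $\LL_1$ and $\E_J$, so the left side is at most $\|(\I-\E_J\E_J^\dag)\E\V\|_F^2$. If $\alpha_1\alpha_2=0$, which includes the case $\tau=0$, then $\E=\0$ and there is nothing to prove.

Otherwise let $R=\lceil h\alpha_1\alpha_2/(k\delta\tau)\rceil$. By \eqref{eq:sizes},
\[
h\alpha_1\alpha_2=2\alpha_1\alpha_2+3k\beta_1\alpha_2+k^3\beta_2\alpha_1=\OM(n\tau+k^3n^{0.6}\tau),
\]
so $R$ is at most the number of rounds allowed. Consider the first $R$ rounds without early stopping. By Lemma~\ref{lem:scan} and $\|\E\|_F^2\le\alpha_1\alpha_2$, the expected number of columns they accept is at most
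\[
k^2+hk\|\E\|_F^2/(\delta\tau)=\OM(k^5n^{0.2}/\delta).
\]
It is therefore likely that the algorithm completes these rounds. Applying Lemma~\ref{lem:scan} to each column of $\V$ shows that, after them, $\EB\|(\I-\E_J\E_J^\dag)\E\V\|_F^2\le\delta\tau$. Later rounds only enlarge $J$. Thus \eqref{eq:capture} holds on the intersection of two likely events.

{\bf The subspace.}
Let $\B=\Q^T\A$. Since $\Q\B_k$ is the best rank-$k$ approximation to $\A$ with columns in $\range(\Q)$,
\[
\|\A-\Q\B\|_F^2+\|\B-\B_k\|_F^2\le\|\A-\Q\Q^T\A\V\V^T\|_F^2\le\|\A-\A_k\|_F^2+\OM(\delta\tau).
\]
By \eqref{eq:tails}, both terms on the left are $\OM(\tau)$. Lemma~\ref{lem:reg}(a), applied to $\Q$ and $\A^T$, likely gives $\|\hat\B-\B\|_F=\OM(\delta\sqrt\tau)$. Hence
\[
\|\B-\B\Z\Z^T\|_F\le\|\B-\B_k\|_F+2\|\hat\B-\B\|_F\le\|\B-\B_k\|_F+\OM(\delta\sqrt\tau).
\]
As $\|\A-\A\Z\Z^T\|_F^2\le\|\A-\Q\B\|_F^2+\|\B-\B\Z\Z^T\|_F^2$, we conclude that $\ex(\A^T\A,\Z\Z^T)=\OM(\delta\tau)$.

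Apply Lemma~\ref{lem:transfer} with $\X=\X_2$ and $\tilde\K=\X_1\X_1^T$, so that $\M=\F^T\F$ and $\tilde\M=\A^T\A$. Since $k\xi=\delta$,
\[
\|\F-\F\Z\Z^T\|_F^2\le\|\F-\F_k\|_F^2+\OM(\delta\tau).
\]
Together with \eqref{eq:tails}, this proves (i).

For (ii), let $\PP=\Y\Y^\dag$. Then
\[
\|\F-\PP\F\|_F^2\le\|\F-\Y\Z^T\|_F^2=\|\F-\F\Z\Z^T\|_F^2+\|\Y-\F\Z\|_F^2 ,
\]
so $\ex(\F\F^T,\PP)\le\|\Y-\F\Z\|_F^2+\OM(\delta\tau)$. Apply Lemma~\ref{lem:transfer} with $\X=\Ph$ and $\tilde\K=\X_2\X_2^T$, so that $\M=\K^2$ and $\tilde\M=\F\F^T$. This gives (ii).

We used Lemma~\ref{lem:tools}(b) once and fewer than twenty likely events. \qed

\section{Proof of Theorem~\ref{thm:reduce}}

\subsection{Sparsifying a Linear Combination}

\begin{lemma}\label{lem:vol}
Let $\Y=\sum_j\f_j\x_j^T$, let $\mathcal V$ be a given subspace of dimension at most $k\le c$, and put $\Gamma=\sum_j\dist(\f_j,\mathcal V)\|\x_j\|_2$. In time polynomial in the input size and $1/\eta$, one can select at most $c$ of the $\f_j$ so that the projector $\PP$ onto their span likely satisfies
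\[
\|\Y-\PP\Y\|_F^2\le(1+\eta)^2\,\Gamma^2/(c-k+1).
\]
\end{lemma}

\begin{proof}
Discard the terms with $\x_j=\0$. If the remaining $\f_j$ span at most $c$ dimensions, select a basis. Otherwise $\Gamma>0$. Put
\[
\bar r_j=\dist(\f_j,\mathcal V)+\frac{\eta\Gamma}{\sum_i\|\x_i\|_2},\qquad w_j=\sqrt{\|\x_j\|_2/\bar r_j}.
\]
Let $\G$ have columns $w_j\f_j$, and let $\X$ have rows $\x_j^T/w_j$. Then
\[
\Y=\G\X,\qquad\|\G-\G_k\|_F^2\le\sum_jw_j^2\,\dist^2(\f_j,\mathcal V)\le\Gamma,\qquad\|\X\|_F^2=(1+\eta)\Gamma .
\]
Draw a set $T$ of $c$ columns with probability proportional to $\det(\G_T^T\G_T)$. This takes polynomial time \citep{dr10}. Let $\PP_T$ project onto $\range(\G_T)$.

Let $\vv_i$ be a full orthonormal eigenbasis of $\G\G^T$, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$. Let $e_c$ be the $c$-th elementary symmetric polynomial of the $\mu_j$, and let $e_c^{(i)}$ be the same with $\mu_i$ omitted. For a unit vector $\z$, the matrix determinant lemma gives
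\[
\det(\G_T^T\G_T)\,\z^T(\I-\PP_T)\z=\det\big(\G_T^T(\I-\z\z^T)\G_T\big).
\]
Summing over $T$ gives the sum of the $c\times c$ principal minors of $\G^T(\I-\z\z^T)\G$. This sum is invariant under an orthogonal change of basis. In the right singular basis of $\G$ it equals
\[
\sum_{|T'|=c}\Big(\prod_{j\in T'}\mu_j\Big)\Big(1-\sum_{j\in T'}(\z^T\vv_j)^2\Big)=\sum_i(\z^T\vv_i)^2e_c^{(i)} .
\]
The normalizing constant of the distribution is $e_c$. Hence $\EB(\I-\PP_T)=\sum_i(e_c^{(i)}/e_c)\vv_i\vv_i^T$.

We have $\mu_ie_c^{(i)}\le e_{c+1}$ for every $i$. Each monomial of $e_{c+1}$ contains at least $c+1-k$ indices larger than $k$, so $(c+1-k)e_{c+1}\le e_c\sum_{i>k}\mu_i$. Therefore
\[
\EB\,\G^T(\I-\PP_T)\G\preceq\frac{\Gamma}{c-k+1}\I,\qquad\text{and so}\qquad\EB\|\Y-\PP_T\Y\|_F^2\le\frac{(1+\eta)\Gamma^2}{c-k+1}.
\]
By Markov's inequality, one draw has error at most $1+\eta$ times this bound with probability at least $\eta/(1+\eta)$. Keep the best of $\OM(1/\eta)$ draws.
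\end{proof}

\subsection{Proof of the Theorem}

Let $\rho=\|\F-\F\Z\Z^T\|_F^2$ and $r_j=\dist(\F_{:j},\range(\F\N_1))$, and let $\D$ be the diagonal matrix of the $r_j$. Apply Lemma~\ref{lem:reg}(b) to $\F$ with each of $\N_1$ and $\N_0$. Each of the following is likely:
\[
\|\D\|_F^2\le\|\F-\F\N_1\Z^T\|_F^2\le(1+\eta)\rho,\qquad\|\F-\F\N_0\Z^T\|_F^2\le2\rho .
\]
Since $\N_0$ is independent of $\D$, the same lemma with $\M=\D$ likely gives $\|\D\N_0\|_F\le2\|\D\|_F$.

The definition of $\N$ yields $\F\N-\F\Z=(\F-\F\N_0\Z^T)(\S\S^T-\I)\Z$. By \eqref{eq:amm}, likely
\begin{equation}\label{eq:pool}
\|\F\N-\F\Z\|_F=\OM\big(\sqrt{k\rho/m}\big)=\OM\big(\eta\sqrt{k\rho/c}\big).
\end{equation}

We next bound $\Gamma=\sum_jr_j\|\N_{j:}\|_2$, treating the two terms of $\N$ separately. If $j_1,\dots,j_m$ are the sampled indices, the term $\S\S^T\Z$ contributes
\[
\frac1m\sum_{l=1}^m\frac{k\,r_{j_l}}{\|\Z_{j_l:}\|_2}.
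\]
This has mean $\sum_jr_j\|\Z_{j:}\|_2\le\sqrt k\,\|\D\|_F$ and variance at most $k\|\D\|_F^2/m$. So it is likely at most $(1+\OM(\eta))\sqrt{k\rho}$.

The other term of $\N$ equals $\N_0\Z^T(\I-\S\S^T)\Z$ and has $\OM(k)$ nonzero rows. By Cauchy--Schwarz and \eqref{eq:amm}, it likely contributes at most
\[
\OM(\sqrt k)\,\|\D\N_0\Z^T(\I-\S\S^T)\Z\|_F=\OM\big(\sqrt k\sqrt{k\rho/m}\big)=\OM\big(\eta\sqrt{k\rho}\big).
\]
Hence $\Gamma\le(1+\OM(\eta))\sqrt{k\rho}$.

Line~3 reads $\OM(m+k/\eta)=\OM(c/\eta^2)$ columns. The embedding likely preserves all norms in their span within $1\pm\eta$. It thus increases $\Gamma$ by a factor of at most $1+\eta$, and it preserves the error of every fit within $1\pm\eta$. Lemma~\ref{lem:vol} now gives $\C$ and $\X$ with
\[
\|\C\X-\F\N\|_F\le(1+\OM(\eta))\sqrt{k\rho/(c-k+1)}.
\]
Adding \eqref{eq:pool} and squaring proves the error bound. We used fewer than ten likely events. Reading and compressing the columns takes $\OM(nc/\eta^2)+\OS(1)$ time, and all other work takes $\OS(t)$ time. \qed

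\section{Proof of Theorem~\ref{thm:core}}

Apply Lemma~\ref{lem:tools}(c) to $\C$ with $\theta=1/2$, multiply the result by $\X$, and orthonormalize. This likely yields a matrix $\X'$ such that the columns of $\Y=\C\X'$ form a basis of $\range(\C\X)$, with all singular values in $[1/2,2]$. If this range is trivial, return $\U=\0$. Otherwise let $\Q$ be an orthonormal basis of it, so that $\|\Q_{i:}\|_2\le2\|\Y_{i:}\|_2$. Neither $\Y$ nor $\Q$ is formed.

Compute $\C(\X'\g_l)$ for $200$ standard Gaussian vectors in $\OM(nc)$ time, and put $h_i=\sum_l(\Y_{i:}\g_l)^2$. By Lemma~\ref{lem:gauss}, the numbers $8n^{0.01}h_i$ likely overestimate all the $\|\Q_{i:}\|_2^2$, and their sum is likely $\OM(kn^{0.01})$. Sample in proportion to them, to obtain independent sampling matrices $\S_3,\S_4$ of size $\OS(n^{0.01})$ that satisfy the condition of Lemma~\ref{lem:reg}(a) for $\Q$ with $\theta=\xi$. In $\OS(n^{0.02})$ time compute
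\[
\M=(\S_3^T\Y)^\dag(\S_3^T\K\S_4)(\Y^T\S_4)^\dag .
\]

Put $\varrho=\|\K-\PP\K\|_F$ and $\B=(\S_3^T\Q)^\dag\S_3^T\K$. Lemma~\ref{lem:reg}(a) likely gives $\|\B-\Q^T\K\|_F\le\sqrt\xi\,\varrho$, and hence $\|\B(\I-\PP)\|_F\le2\varrho$. A second application, with $\S_4$, likely gives
\[
\|\B\S_4(\Q^T\S_4)^\dag-\B\Q\|_F\le2\sqrt\xi\,\varrho .
\]
On these events $\S_3^T\Q$ and $\S_4^T\Q$ have full column rank, so $\Y\M\Y^T=\Q\B\S_4(\Q^T\S_4)^\dag\Q^T$. It follows that $\|\Y\M\Y^T-\PP\K\PP\|_F\le3\sqrt\xi\,\varrho$.

Let $\M_+$ be the SPSD matrix nearest to $\M$ in the Frobenius norm, and set $\U=\X'\M_+\X'^T$. We have $\PP\K\PP=\Y\M^\star\Y^T$ with $\M^\star=\Y^\dag\K(\Y^\dag)^T\succeq\0$. Projection onto a closed convex set is nonexpansive, so $\|\M_+-\M^\star\|_F\le\|\M-\M^\star\|_F$. The bounds on the singular values of $\Y$ then give
\[
\|\C\U\C^T-\PP\K\PP\|_F\le48\sqrt\xi\,\varrho .
\]
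This difference has its rows and columns in $\range(\PP)$, so it is orthogonal to $\K-\PP\K\PP$. The theorem follows by Pythagoras. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Run the four procedures in order. If one exceeds its time bound, stop and return $\U=\0$. The conclusions of Theorems~\ref{thm:score}--\ref{thm:core} all hold with probability at least $0.94$.

Let $\PP$ project onto $\range(\C\X)$, and put $\kappa=k/(c-k+1)$. Then $\delta\le\eta\kappa$ and $\kappa\le k$. Theorems~\ref{thm:scan} and~\ref{thm:reduce} give
\[
\|\K-\PP\K\|_F^2\le\tau+(1+\OM(\eta))\kappa\tau .
\]
The matrix $(\I-\PP)\K(\I-\PP)$ is the compression of $\K$ to a subspace of codimension at most $k$. By Cauchy interlacing, its $j$-th eigenvalue is at least $\lambda_{j+k}\ge0$ for $j\le n-k$. Its squared Frobenius norm is therefore at least $\tau$, and
\[
\|\K-\PP\K\PP\|_F^2=2\|\K-\PP\K\|_F^2-\|(\I-\PP)\K(\I-\PP)\|_F^2\le\tau+(2+\OM(\eta))\kappa\tau .
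\]
Theorem~\ref{thm:core} adds at most $\OM(\xi)\cdot\OM(k\tau)=\OM(\eta\kappa\tau)$. Dividing $\eta$ by an absolute constant at the outset gives the stated error bound.

The total time is $\OM(nc/\eta^2)+\OS(n^{0.92})$. The second term is $\OM(n^{0.95}p)$ for some $p=\poly(c/\eta)$, and $n^{0.95}p\le n+p^{20}$. \qed

\end{document}
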